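\documentclass[10pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cvec}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Underdamped Langevin MCMC: A proof by averaging gradient steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Chatterji, Bartlett and Jordan showed that underdamped Langevin MCMC samples a smooth, strongly log-concave target to 2-Wasserstein accuracy $\varepsilon$ in $\tilde{\mathcal O}(\sqrt d/\varepsilon)$ steps. We give a short proof. In the coordinates $(x,x+v)$, the mean of one update is a convex combination involving only two gradient descent steps and a swap of the coordinates, so the triangle inequality shows that it is a contraction. The argument covers every step size the algorithm allows, and it needs no quadratic Lyapunov function and no moment bound for the iterates.

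The iteration count printed in the original theorem has two slips, a factor of four and a missing square root inside the logarithm. We prove the theorem with these corrected, and show that it is false without either correction.
\end{abstract}

\section{Introduction}

To sample from a density proportional to $e^{-f}$ on $\R^d$, where $\nabla f$ is $L$-Lipschitz, one can simulate the \emph{underdamped} Langevin diffusion
\begin{equation}\label{e:sde}
dX_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-g(X_t)\,dt+\frac{2}{\sqrt L}\,dB_t .
\end{equation}
Here $g=\nabla f/L$, and $B_t$ is a standard Brownian motion in $\R^d$. Holding $g(X_t)$ fixed on each time interval of length $\delta$ gives a Markov chain with Gaussian transitions. The main theorem of Cheng, Chatterji, Bartlett and Jordan \cite[Theorem 1]{ccbj} bounds the number of steps this chain needs when $f$ is strongly convex.

For the overdamped Langevin algorithm, bounds of this kind have a very short proof. An update is a gradient step plus noise, gradient steps contract, and the chain can be compared with a stationary diffusion \cite{dalalyan,durmus}. This paper shows that the underdamped algorithm can be analyzed with the same three observations.

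\subsection{Related Work}

The proof in \cite{ccbj} has three parts: contraction of the diffusion, obtained from the spectrum of a $2d\times2d$ matrix; a one-step error bound in terms of the kinetic energy of the chain; and an induction to control that energy. Dalalyan and Riou-Durand \cite{drd} improved the dependence on the condition number from $\kappa^2$ to $\kappa^{3/2}$. Their bound is for the position marginal, with a Gaussian initial velocity and $\delta=\mathcal O(1/\kappa)$. A textbook treatment is in \cite[Section 5.3]{chewi}.

The closest work is that of Sanz-Serna and Zygalakis \cite{ssz}. They prove contraction of the chain itself and estimate the one-step error only at stationarity, which makes the energy bound unnecessary. We follow their plan. Its main cost is the contraction of the chain. Existing proofs choose a quadratic norm on $\R^{2d}$ and verify a block matrix inequality depending on the step size and the Hessian, through eigenvalues \cite{ssz,kim} or Schur complements \cite{lpw}. Contraction in a quadratic norm for small steps is also established in \cite{zhang,ac}.

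Several other ingredients are borrowed. The coordinates $(x,x+v)$ are used in \cite{ccbj}. Weighted sums of the norms of these two coordinates appear in the couplings of the diffusion by Eberle, Guillin and Zimmer \cite{egz}; see also \cite{nonconvex}. A commented-out passage in the arXiv source of \cite{ccbj} applies the Lipschitz bound for a gradient step to the diffusion, in a quadratic norm. We have not found the decomposition \eqref{e:average} of the discrete update, or the resulting proof of contraction, in earlier work.

We claim no new rate. The rate $\tilde{\mathcal O}(\sqrt d/\varepsilon)$ is now known for the overdamped algorithm too \cite{pw}, and other underdamped schemes are faster \cite{cclz}.

\subsection{Contributions}

We prove the theorem of \cite{ccbj} for the same algorithm, assumptions, starting point and step size, and for the joint law of position and velocity. The simplification is Lemma \ref{l:contraction}, which replaces the matrix analysis by the sum of two triangle inequalities. It holds for all $\delta\le1$, with no expansion in $\delta$ and no remainder terms to absorb. The proof also gives the $\kappa^{3/2}$ bound of \cite{drd,ssz}, and the best possible leading constant for the step size of \cite{ccbj}. Beyond elementary calculus and It\^o integration, the only result we quote is that \eqref{e:sde} preserves its Gibbs distribution.

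\subsection{Organization of the Paper}

Section \ref{s:results} states the algorithm and the theorem. Section \ref{s:contraction} shows that a step contracts, Section \ref{s:error} bounds the error of a step, and Section \ref{s:proof} sums the errors. Appendix \ref{s:printed}, which the proof does not use, shows why the printed iteration count must be corrected.

\subsection{Notation and Definitions}

We write $|\cdot|$ for the Euclidean norm, and $\|U\|=(\E|U|^2)^{1/2}$ for a random vector $U$.

\subsubsection{Assumption on $f$}

As in \cite{ccbj}, $f$ is twice continuously differentiable and $m$-strongly convex, with $m>0$, and $\nabla f$ is $L$-Lipschitz. Thus $mI\preceq\nabla^2f\preceq LI$. Let $\kappa=L/m$ and let $x^*$ be the minimizer of $f$.

For $0\le s\le2$, the gradient step $G_s(x)=x-s\,g(x)$ has a symmetric Jacobian lying between $(1-s)I$ and $(1-s/\kappa)I$. This gives the standard bound
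\begin{equation}\label{e:gd}
|G_s(x)-G_s(x')|\le\Big(1-\frac{\min\{s,2-s\}}{\kappa}\Big)|x-x'| .
\end{equation}

\subsubsection{Coupling and Wasserstein Distance}

The distance $W_2(\mu,\nu)$ is the infimum of $\|U-U'\|$ over all couplings, that is, over all pairs $U\sim\mu$, $U'\sim\nu$ on a common probability space.

\subsubsection{Stationary Distribution}

Let $p^*(x,v)\propto\exp(-f(x)-L|v|^2/2)$. If $(X_0,V_0)\sim p^*$ is independent of $B$, then the solution of \eqref{e:sde} has law $p^*$ at all times \cite[Proposition 6.1]{pav}. From now on $(X_t,V_t)$ denotes this stationary solution. It satisfies
\begin{equation}\label{e:moments}
\|V_t\|=\sqrt{d/L},\qquad \|X_t-x^*\|\le\sqrt{d/m}.
\end{equation}
The equality holds because $V_t\sim\mathcal N(0,I/L)$. The inequality, which is in \cite{durmus}, follows from strong convexity and integration by parts:
\[
m\,\E|X_t-x^*|^2\le\E\langle\nabla f(X_t),X_t-x^*\rangle=d .
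\]
There is no boundary term, since $e^{-f}$ has Gaussian decay.

\section{Results}\label{s:results}

\subsection{Algorithm}

Fix a step size $0<\delta\le1$ and put
\[
a(t)=\frac{1-e^{-2t}}2,\qquad \alpha=a(\delta),\qquad \beta=\int_0^\delta a(t)\,dt=\frac{\delta-\alpha}2 .
\]
Starting from a point $x^0$ and $v^0=0$, the algorithm iterates
\begin{equation}\label{e:alg}
\cvec{x^{i+1}}{v^{i+1}}
=\cvec{x^i+\alpha v^i-\beta g(x^i)}{(1-2\alpha)v^i-\alpha g(x^i)}
+\frac2{\sqrt L}\int_0^\delta\cvec{a(\delta-t)}{1-2a(\delta-t)}dB_{i\delta+t}.
\end{equation}
The noise terms are independent centered Gaussian vectors. By the It\^o isometry, their $xx$, $xv$ and $vv$ covariance blocks are $I/L$ times
\[
\delta-\tfrac34+e^{-2\delta}-\tfrac14e^{-4\delta},\qquad \tfrac12(1-e^{-2\delta})^2,\qquad 1-e^{-4\delta}.
\]
So \eqref{e:alg} is exactly Algorithm 1 of \cite{ccbj}.

The rate of contraction will be expressed through $h=\alpha-\beta$, which is comparable to $\delta$. Indeed $a'=1-2a$, so $h/\delta$ is the average of the decreasing function $1-3a$ over $[0,\delta]$. Using $a(t)\le t$, and then comparing with $\delta=1$, we get
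\begin{equation}\label{e:h}
\frac h\delta\ge1-\frac{3\delta}2,\qquad \frac h\delta\ge\frac{1-3e^{-2}}4>\frac17 .
\end{equation}
In particular $0<\beta<\alpha<1/2$.

\subsection{Main Result}

\begin{theorem}\label{t:main}
Let $p^{(n)}$ be the law of $(x^n,v^n)$. Suppose that $|x^0-x^*|\le\D$, and put $R=\sqrt{d/m+\D^2}$. For every $0<\delta\le1$ and every $n\ge0$,
\begin{equation}\label{e:main}
W_2(p^{(n)},p^*)\le 9R\,e^{-nh/(2\kappa)}+\frac{3\delta^2}{h}\sqrt{\frac{\kappa d}m}.
\end{equation}
In particular, $W_2(p^{(n)},p^*)\le\varepsilon$ whenever
\begin{equation}\label{e:choice}
\delta=\frac{\varepsilon}{104\,\kappa R}\le1
\qquad\text{and}\qquad
n\ge\frac{208\,\kappa^2R}{\varepsilon}\,\log\frac{24R}{\varepsilon}.
\end{equation}
\end{theorem}

\begin{remark}
The step size in \eqref{e:choice} is that of \cite{ccbj}, whose algorithm also requires $\delta<1$. The iteration count printed there has $52$ in place of $208$, and $R^2$ in place of $R$ inside the logarithm. Both are slips in the last lines of the proof. That argument needs $n\delta\ge2\kappa\log(8W_2(p^{(0)},p^*)/\varepsilon)$, which gives the factor $208$ and the first power of $R$. Proposition \ref{p:printed} shows that neither correction can be avoided. The factor $52$ can be kept by enlarging the step instead (Remark \ref{r:52}).
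\end{remark}

\begin{remark}
By \eqref{e:h} and \eqref{e:main}, accuracy $\varepsilon$ is also reached with $\delta=\min\{1,\varepsilon/(42\sqrt{\kappa d/m})\}$ and $n\ge(14\kappa/\delta)\log(18R/\varepsilon)$. This is $\tilde{\mathcal O}(\kappa+\kappa^{3/2}\sqrt{d/m}/\varepsilon)$ steps, which recovers the improvement of \cite{drd,ssz}.
\end{remark}

\section{Contraction of the Discrete-Time Process}\label{s:contraction}

We work in the coordinates $z=(x,y)$, where $y=x+v$. Adding the first row of \eqref{e:alg} to the second gives $z^{i+1}=F(z^i)+\xi^i$, where $\xi^i$ is the noise term in these coordinates and
\begin{equation}\label{e:average}
F(x,y)=\cvec{(1-\alpha)x+\alpha y-\beta g(x)}{(1-\alpha)y+\alpha x-(\alpha+\beta)g(x)}
=(1-\alpha)\cvec{G_{\beta/(1-\alpha)}(x)}{y}+\alpha\cvec{y}{G_{1+\beta/\alpha}(x)}.
\end{equation}
The first map in this average expands neither coordinate. The second swaps the coordinates and contracts one of them. To share that gain between the two coordinates, we weight them unequally. For square-integrable random vectors $x,y$, define the norm
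\[
N(x,y)=\|x\|+\frac{\|y\|}{\theta},\qquad\text{where}\quad \theta=1-\frac{h}{2\kappa\alpha}\in\Big[\frac12,1\Big].
\]

\begin{lemma}\label{l:contraction}
For all square-integrable $z=(x,y)$ and $z'=(x',y')$,
\[
N\big(F(z)-F(z')\big)\le\Big(1-\frac h{2\kappa}\Big)N(z-z').
\]
\end{lemma}

\begin{proof}
Both gradient steps in \eqref{e:average} have step size in $[0,2]$. By \eqref{e:gd}, the first is $1$-Lipschitz, and the second has Lipschitz constant at most $1-h/(\kappa\alpha)\le\theta^2$. The two components of $F$ therefore satisfy
\begin{align*}
\|F_1(z)-F_1(z')\|&\le(1-\alpha)\|x-x'\|+\alpha\|y-y'\|,\\
\|F_2(z)-F_2(z')\|&\le(1-\alpha)\|y-y'\|+\alpha\theta^2\|x-x'\|.
\end{align*}
Divide the second line by $\theta$ and add it to the first. The right side becomes $(1-\alpha+\alpha\theta)N(z-z')$, and $1-\alpha+\alpha\theta=1-h/(2\kappa)$.
\end{proof}

\section{Discretization Analysis}\label{s:error}

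Let $Z^i=(X_{i\delta},X_{i\delta}+V_{i\delta})$, where the stationary diffusion is driven by the same Brownian motion as \eqref{e:alg}. This sequence obeys the recursion of the chain up to a small error.

\begin{lemma}\label{l:error}
For every $i\ge0$ we have $Z^{i+1}=F(Z^i)+\xi^i-\eta^i$, where $N(\eta^i)\le\delta^2\sqrt{d/L}$.
\end{lemma}

\begin{proof}
By stationarity it suffices to take $i=0$. The product rule, applied to $X_t+a(\delta-t)V_t$ and to $e^{-2(\delta-t)}V_t$, turns \eqref{e:sde} into
\[
\cvec{X_\delta}{V_\delta}=\cvec{X_0+\alpha V_0}{(1-2\alpha)V_0}
+\int_0^\delta\cvec{a(\delta-t)}{1-2a(\delta-t)}\Big(-g(X_t)\,dt+\frac2{\sqrt L}\,dB_t\Big).
\]
With $g(X_0)$ in place of $g(X_t)$, this is the update \eqref{e:alg}. Hence, in the coordinates $(x,y)$,
\[
\eta^0=\int_0^\delta\cvec{a(\delta-t)}{1-a(\delta-t)}\big(g(X_t)-g(X_0)\big)\,dt .
\]
Since $g$ is $1$-Lipschitz, \eqref{e:moments} gives $\|g(X_t)-g(X_0)\|\le\int_0^t\|V_s\|\,ds=t\sqrt{d/L}$. The two weights in the integral are nonnegative with sum $1$, and $1/\theta\le2$. So $N(\eta^0)\le2\int_0^\delta t\sqrt{d/L}\,dt=\delta^2\sqrt{d/L}$.
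\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

\begin{proof}
Let $r_i=N(z^i-Z^i)$. The noise $\xi^i$ cancels in the difference, so Lemmas \ref{l:contraction} and \ref{l:error} give
\[
r_{i+1}\le\Big(1-\frac h{2\kappa}\Big)r_i+\delta^2\sqrt{\frac dL},
\qquad\text{and hence}\qquad
r_n\le e^{-nh/(2\kappa)}r_0+\frac{2\delta^2}{h}\sqrt{\frac{\kappa d}m}.
\]
By $1/\theta\le2$, \eqref{e:moments} and the Cauchy--Schwarz inequality,
\[
r_0\le3\|x^0-X_0\|+2\|V_0\|\le3\D+5\sqrt{d/m}\le6R .
\]
Writing $(x,v)=(x,-x)+(0,y)$ shows that $\|(x,v)\|\le\sqrt2\,\|x\|+\|y\|\le\frac32N(x,y)$. Since $(X_{n\delta},V_{n\delta})\sim p^*$, it follows that $W_2(p^{(n)},p^*)\le\frac32r_n$. This proves \eqref{e:main}.

Now assume \eqref{e:choice}. By \eqref{e:h}, the second term of \eqref{e:main} is at most $21\delta\sqrt\kappa\,R\le\varepsilon/4$. Put $A=24R/\varepsilon$, so that $n\delta\ge2\kappa\log A$ and $\delta A\le1$. If $A\le1$, the first term is at most $9R\le3\varepsilon/8$. If $A>1$, then \eqref{e:h} and $\log A\le A/e$ give
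\[
\frac{nh}{2\kappa}\ge\Big(1-\frac{3\delta}2\Big)\log A\ge\log A-\frac3{2e}\ge\log\frac A2 ,
\]
so the first term is at most $18R/A=3\varepsilon/4$. In both cases the sum is at most $\varepsilon$.
\end{proof}

\begin{remark}\label{r:52}
The last paragraph also applies when $\delta=\varepsilon/(26\kappa R)\le1/3$ and $n\ge(52\kappa^2R/\varepsilon)\log(24R/\varepsilon)$. We still have $n\delta\ge2\kappa\log A$ and $\delta A\le1$. Now $h\ge\delta/2$, so the second term is at most $6\delta\sqrt\kappa\,R\le\varepsilon/4$.
\end{remark}

\section{Conclusion}

The guarantee of \cite{ccbj} follows from the contraction of gradient descent, the identity \eqref{e:average}, and the fact that a stationary particle has root mean square speed $\sqrt{d/L}$. The argument depends on the friction in \eqref{e:sde} being large enough for both gradient steps in \eqref{e:average} to be stable. It does not address the low-friction regime, where a better dependence on $\kappa$ is sought.

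\appendix

\section{The Printed Iteration Count}\label{s:printed}

With $\delta=\varepsilon/(104\kappa R)$, Theorem 1 of \cite{ccbj} asserts that $W_2(p^{(n)},p^*)\le\varepsilon$ as soon as
\begin{equation}\label{e:printed}
n\ge\frac{C\kappa^2R}{\varepsilon}\log\frac{24R^2}{\varepsilon},
\end{equation}
where $C=52$.

\begin{proposition}\label{p:printed}
This assertion fails for some Gaussian target in each of the following cases.
\begin{enumerate}
\item[(i)] $C$ is any constant in $(0,208)$ and $R=1$, so that the power of $R$ plays no role.
\item[(ii)] $C$ is any positive constant and $R<1/24$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $\kappa\ge2$ so large that $\omega=\sqrt{1-1/\kappa}$ satisfies $C<104(1+\omega)$. Take $d=2$, $f(x)=2x_1^2+2\kappa x_2^2$ and $x^0=(\D,0)$ with $\D^2=1/2$. Then $m=4$, $L=4\kappa$ and $R=1$.

Let $\bar x_i$ and $\bar y_i$ be the first coordinates of $\E x^i$ and $\E[x^i+v^i]$. By \eqref{e:average},
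\[
\bar x_{i+1}=\Big(1-\alpha-\frac\beta\kappa\Big)\bar x_i+\alpha\bar y_i,\qquad
\bar y_{i+1}=\Big(\alpha-\frac{\alpha+\beta}\kappa\Big)\bar x_i+(1-\alpha)\bar y_i .
\]
All four coefficients are nonnegative and $\bar x_0=\bar y_0>0$, so both sequences stay nonnegative. Put $s_i=\omega\bar x_i+\bar y_i$. Using $\alpha\le\delta$, $\beta\le\delta^2/2$ and $(1+\omega)/\kappa\le1\le2\omega$, we obtain
\[
s_{i+1}=\big(1-(1-\omega)\alpha\big)s_i-\frac{(1+\omega)\beta}{\kappa}\,\bar x_i
\ge\big(1-(1-\omega)\delta-\delta^2\big)s_i .
\]
Let $n$ be the least integer satisfying \eqref{e:printed}, and let $\varepsilon\to0$. Then $\delta\to0$ and $n\delta=(C\kappa/104)\log(1/\varepsilon)+\mathcal O(1)$. Hence
\[
s_n\ge\varepsilon^{c+o(1)},\qquad\text{where}\quad c=\frac{C\kappa(1-\omega)}{104}=\frac{C}{104(1+\omega)}<1 .
\]
The law $p^*$ is centered, and $W_2$ is at least the distance between the means. As $s_n$ is the first coordinate of $\E[(1+\omega)x^n+v^n]$, we get $W_2(p^{(n)},p^*)\ge s_n/3$. This exceeds $\varepsilon$ for all small $\varepsilon$.

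(ii) Take $f(x)=m|x|^2/2$ with $L=m=d/R^2$, and let $x^0=0$, $\D=0$ and $\varepsilon=24R^2$. Then $\delta<1$, and \eqref{e:printed} allows $n=0$. But $W_2(p^{(0)},p^*)\ge\sqrt{d/m}=R>\varepsilon$.
\end{proof}

\end{document}
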